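\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\def\R{\mathbb{R}}
\def\A{{\mathcal A}}
\def\Z{{\mathcal Z}}
\def\Sm{{\mathcal S}}
\def\Ln{{\mathcal L}}
\def\e{{\bf e}}
\def\bd{\pmb\delta}
\def\ks{\kappa_{svm}}
\def\kl{\kappa_{log}}
\def\conv{\mathrm{conv}}
\def\rg{\mathrm{rg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Teaching Dimension of Multiclass Linear Learners\\ and Minkowski Summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Zhu showed that the teaching dimension of a homogeneous binary SVM is the regularization coefficient times the squared norm of the target, rounded up. We determine how far this formula extends to $K$ classes. For every target that predicts each class somewhere, we find the teaching dimension of the Crammer--Singer SVM and of softmax regression up to an additive $O(K)$. The answer is governed by the Minkowski summands of the convex hull of the class weights. For the SVM, the binary formula holds up to $O(K)$ for all such targets of rank $r$ if and only if $K\le 2r$. We compute its worst-case error factor exactly for every $K$; it is asymptotic to $\sqrt{K/32}$. For softmax regression, the lower bound of Lu, Kamath and Yu is too small by a worst-case factor of $\Theta(\sqrt K)$.
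\end{abstract}

\section{Introduction}

Suppose a teacher wants a classifier to end up with prescribed weights. She knows how it is trained, and she may invent any labeled inputs. The least number of items that does the job is the \emph{teaching dimension}~\cite{GK,SM}. Liu and Zhu~\cite{LZ} proved that a homogeneous binary SVM with regularization coefficient $\lambda$ needs exactly $\lceil\lambda\|\theta^*\|^2\rceil$ items to learn $\theta^*$, and they gave a similar formula for logistic regression. Only the norm of the target matters. Is this still so with more than two labels?

An example shows what can go wrong. Take 202 classes whose weight vectors are the vertices of a very thin convex polygon in $\R^2$. Two vertices lie near $(1,0)$ and $(-1,0)$, one hundred lie near $(0.1,0)$, and one hundred lie near $(-0.1,0)$. The polygon is nearly a parallelogram, with two horizontal edges of length $1.1$. The squared norm is about 4, so the binary formula suggests $4\lambda$ items. Now add up the first coordinates of the 101 classes at the right ends of the horizontal edges or between those ends. The target requires a total of about 11. We will see that one item can supply at most $1/(1.1\lambda)$ of this total. Hence about $12.1\lambda$ items are needed.

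The obstruction is that the polygon is the Minkowski sum of a horizontal segment and another polygon. We show that decompositions of this kind account for the whole teaching dimension. The learners are
\begin{equation}\label{eq:main}
\A(D):=\mathrm{Argmin}_{\Theta\in\R^{K\times d}}\ \sum_{i=1}^n\ell(\Theta x_i,y_i)+\frac\lambda2\|\Theta\|^2,
\end{equation}
where $\lambda>0$, the norm is the Frobenius norm, and $D$ is a multiset of items $(x_i,y_i)\in\R^d\times\{1,\dots,K\}$. The Crammer--Singer SVM $\A_{svm}$~\cite{CS} and softmax regression $\A_{log}$ use the losses
\[
\ell_{svm}(z,y)=\max_j\big({\bf 1}[j\ne y]+z_j-z_y\big),\qquad
\ell_{log}(z,y)=\log\sum_j\exp(z_j-z_y).
\]
Table~\ref{tab:main} collects the results for a target $W$. The quantities $\ks$ and $\kl$ optimize over Minkowski summands, and $\ks$ is the value of an explicit linear program. They are defined in section~\ref{sec:main}, along with $\rho_K$. The constant $\tau_K\sim\log K$ is defined in section~\ref{sec:trace}.

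\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|}
\hline
& SVM & softmax\\ \hline
trace bound~\cite{LZ,LKY} & $\lambda\|W\|^2$ & $\lambda\|W\|^2/\tau_K$\\ \hline
exact parameter, lower bound & $\lambda\ks(W)$ & $\lambda\kl(W)$\\
exact parameter, upper bound & $\lambda\ks(W)+4(K-1)$ & $\lambda\kl(W)+5K$\\ \hline
worst ratio to trace bound, $\lambda\to\infty$ & $\rho_K\sim\sqrt{K/32}$ & $\Theta(\sqrt K)$\\ \hline
decision boundary & $\le 2(K-1)$ & $\le 2(K-1)$\\ \hline
\end{tabular}
\caption{Teaching a target that predicts each of $K$ classes somewhere.}
\label{tab:main}
\end{table}

\section{The Trace Bound and its Limitations}\label{sec:trace}

Fix a target $W$ with rows $w_1,\dots,w_K\in\R^d$. Let $TD(W,\A)$ be the least size of a training set $D$ with $\A(D)=\{W\}$. Let $\e_j$ be the standard basis of $\R^K$.

A \emph{contribution} of an item $(x,y)$ is a negated subgradient of its loss at $W$. It has the form
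\[
(\e_y-q)\,x^\top .
\]
For softmax regression, $q=p(x)$ with $p_j(x)\propto\exp(w_j^\top x)$. For the SVM, $q$ is any probability vector on the \emph{active} classes, those that attain the maximum in $\ell_{svm}(Wx,y)$. If $j\ne y$ is active, then
\begin{equation}\label{eq:active}
w_j^\top x=\max_{k\ne y}w_k^\top x\qquad\text{and}\qquad (w_y-w_j)^\top x\le1 .
\end{equation}
All contributions lie in the space $\Z$ of matrices whose rows sum to zero. For $G\in\Z$, let $N(G)$ be the least number of contributions that sum to $G$. We write $N_{svm}$ or $N_{log}$ to name the learner. Since~\eqref{eq:main} is strongly convex, only targets in $\Z$ can be taught, and for them
\begin{equation}\label{eq:TDN}
TD(W,\A)=N(\lambda W).
\end{equation}
We assume $W\in\Z$. Subtracting the mean row, which we call \emph{centering}, does not change a classifier.

The \emph{trace bound} comes from taking the inner product of the optimality condition with $W$. An SVM contribution $g$ has $\ip gW\le1$ by~\eqref{eq:active}, so $TD\ge\lambda\|W\|^2$. For softmax regression, Lu, Kamath and Yu~\cite{LKY} showed that
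\begin{equation}\label{eq:tau}
\sum_jp_j(x)(w_y-w_j)^\top x\le\tau_K\quad\text{for all }W,x,y,\qquad\text{where }\tau_K\exp(\tau_K+1)=K-1 .
\end{equation}
Hence $TD\ge\lambda\|W\|^2/\tau_K$. For $K=2$, rounding these bounds up gives the exact values of~\cite{LZ}, where $\tau_2$ is called $\tau_{\max}$.

The trace bound tests only one direction. To describe the other useful directions, call $W$ \emph{proper} if each class has the strictly highest score at some input. For $K=2$ this just says $W\ne0$. In general it says that the $w_j$ are distinct vertices of
\[
P=\conv\{w_1,\dots,w_K\}.
\]
Targets are proper unless we say otherwise. The dimension of $P$ is the rank of $W$.

Let $E$ be the edge set of $P$, oriented arbitrarily. For $e=(a,b)\in E$ put $\bd_e=\e_a-\e_b$ and $w_e=w_a-w_b$. For a matrix $V$ with rows $v_j$ put $v_e=v_a-v_b$. Define
\[
\Sm=\{V\in\Z:\ \text{for each }e\in E,\ v_e=c_e(V)\,w_e\text{ with }0\le c_e(V)\le1\}.
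\]
This polytope contains $0$ and $W$, and is closed under $V\mapsto W-V$.

\begin{lemma}\label{lem:path}
Let $V\in\Sm$, and let $y$ be a class of highest score at $x$. Then for every $j$,
\[
0\le(v_y-v_j)^\top x\le(w_y-w_j)^\top x .
\]
\end{lemma}
\begin{proof}
There is an edge path from $w_j$ to $w_y$ along which the score at $x$ never decreases: follow improving edges to the optimal face, and then move within that face. On each step the increment of $v^\top x$ is $c_e(V)\in[0,1]$ times the increment of $w^\top x$. Sum over the path.
\end{proof}

By Lemma~\ref{lem:path}, the support functions of $Q=\conv\{v_j\}$ and $Q'=\conv\{w_j-v_j\}$ add up to that of $P$. Thus $P=Q+Q'$, and $Q$ is a \emph{Minkowski summand} of $P$. It is classical that all summands arise this way, up to translation~\cite{Shephard,McMullen}. The polytope $P$ is \emph{indecomposable} if each summand is a translate of some $cP$. In that case $\Sm=\{cW:0\le c\le1\}$, because an input that exposes $w_j$ in $P$ is maximized over $Q$ at $v_j$.

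\section{Main Results}\label{sec:main}

For $G,V\in\Z$ define
\begin{gather*}
\ks(G)=\max_{V\in\Sm}\ip GV,\qquad
\kl(G)=\sup_{V\in\Sm\setminus\{0\}}\frac{\ip GV^+}{H(V)},\\
H(V)=\sup_{x}\Big(\max_jv_j^\top x-\sum_jp_j(x)\,v_j^\top x\Big),
\end{gather*}
where $t^+=\max(t,0)$. All three depend on the fixed target $W$. We have $H(V)>0$ for $V\ne0$, since $p(x)$ has full support.

Section~\ref{sec:LB} proves lower bounds, and section~\ref{sec:UB} matches them with teaching sets. Section~\ref{sec:gap} compares the answer with the trace bound. Section~\ref{sec:improper} examines what happens without our assumptions.

\subsection{Lower Bounds on Teaching Dimension $TD(W,\A)$}\label{sec:LB}

The first bound counts parameters. It applies however small the target is.

\begin{theorem}\label{thm:LB1}
Let $d\ge2$ and fix $\lambda$. For either learner, almost every $W\in\Z$ satisfies $TD(tW,\A)\ge K-1$ for all $t>0$.
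\end{theorem}
\begin{proof}
Fix $n\le K-2$ and a sequence of $n$ labels. Map $(x_1,\dots,x_n,t)$ to the learned matrix divided by $t$. This map is semialgebraic for the SVM. It is smooth for softmax regression, by the implicit function theorem. Its domain has dimension $nd+1<(K-1)d=\dim\Z$, so its image is a null set. There are finitely many choices of $n$ and of the labels.
\end{proof}

The second bound turns every summand into an obstruction.

\begin{theorem}\label{thm:LB2}
For every $G\in\Z$,
\[
N_{svm}(G)\ge\ks(G),\qquad N_{log}(G)\ge\kl(G)\ge\ks(G)/\tau_K .
\]
\end{theorem}
\begin{proof}
Let $V\in\Sm$. A contribution $g=(\e_y-q)x^\top$ has $\ip gV=\sum_jq_j(v_y-v_j)^\top x$.

For the SVM, let $j\ne y$ be active. By~\eqref{eq:active}, either $y$ or $j$ has the highest score. If $y$ does, Lemma~\ref{lem:path} gives $(v_y-v_j)^\top x\le(w_y-w_j)^\top x\le1$. If $j$ does, it gives $(v_y-v_j)^\top x\le0$. So $\ip gV\le1$, and $n$ contributions can sum to $G$ only if $n\ge\ip GV$.

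For softmax regression, $\ip gV\le H(V)$ by definition, so $nH(V)\ge\ip GV$. Lemma~\ref{lem:path} and~\eqref{eq:tau} give $H(V)\le\tau_K$.
\end{proof}

\subsection{The Teaching Dimension $TD(W,\A)$ of Two Multiclass Learners}\label{sec:UB}

For each edge $e=(a,b)$, fix an input $\nu_e$ at which $a$ and $b$ tie and strictly beat all other classes. Near a large multiple of $\nu_e$ the learner faces a binary problem. We therefore split $G$ into binary problems along edges.

A \emph{flow} for $G$ consists of a set $F\subseteq E$ that contains a spanning tree, and vectors $f_e\in\R^d$ with
\[
G=\sum_{e\in F}\bd_ef_e^\top .
\]
The \emph{load} of $e$ is $\omega_e=f_e^\top w_e$. The teacher will pay for positive loads, plus two items for each edge used. The next lemma controls both costs, although $P$ may have $\binom K2$ edges.

\begin{lemma}\label{lem:flow}
Every $G\in\Z$ has a flow with $|F|\le2(K-1)$ and $\sum_{e\in F}\omega_e^+=\ks(G)$.
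\end{lemma}
\begin{proof}
For $F\subseteq E$ let $\Ln(F)=\{V\in\Z:v_e\in\R w_e\text{ for all }e\in F\}$. Since $\ip{\bd_eu^\top}V=u^\top v_e$, the orthogonal complement of $\Ln(F)$ in $\Z$ consists of the sums $\sum_{e\in F}\bd_eu_e^\top$ with $u_e\perp w_e$.

Put $\Ln=\Ln(E)$ and $m=\dim\Ln$. A spanning tree $T$ has $\dim\Ln(T)=K-1$. Starting from $T$, keep adding an edge that lowers the dimension. This produces $F_0\supseteq T$ with $\Ln(F_0)=\Ln$ and $|F_0|\le2(K-1)-m$.

Each $c_e$ is a linear functional on $\Ln$, and $\Sm$ is cut out of $\Ln$ by $0\le c_e\le1$. Let $V^*$ maximize $\ip G\cdot$ over $\Sm$. By linear programming duality there are numbers $\omega_e$ with
\[
\ip GV=\sum_{e\in E}\omega_ec_e(V)\qquad\text{for all }V\in\Ln,
\]
where $\omega_e>0$ only if $c_e(V^*)=1$, and $\omega_e<0$ only if $c_e(V^*)=0$. By Carath\'eodory's theorem for cones, we may take at most $m$ of them to be nonzero. Setting $V=V^*$ gives $\sum_e\omega_e^+=\ks(G)$.

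The matrix $G-\sum_e\omega_e\bd_ew_e^\top/\|w_e\|^2$ is orthogonal to $\Ln(F_0)$. So it equals $\sum_{e}\bd_eu_e^\top$, with $u_e\perp w_e$ and $u_e=0$ outside $F_0$. Take $F=F_0\cup\{e:\omega_e\ne0\}$ and $f_e=\omega_ew_e/\|w_e\|^2+u_e$.
\end{proof}

\textbf{The Crammer--Singer SVM} is taught by placing a symmetric pair of inputs on each edge. The pair is adapted from the one that Liu and Zhu use for a binary SVM with an offset.

\begin{prop}\label{prop:svm}
Given a flow for $G$, put $k_e=\max(1,\lceil\omega_e/2\rceil)$ and $z_e=f_e/(2k_e)$. For each $e=(a,b)\in F$ take $k_e$ copies of each of the items
\begin{equation}\label{eq:pair}
(M\nu_e+z_e,\ a),\qquad(M\nu_e-z_e,\ b).
\end{equation}
For large $M$, these items have contributions that sum to $G$.
\end{prop}
\begin{proof}
Consider the terms in $\ell_{svm}$ for the first item. The term of $a$ is $0$, and the term of $b$ is $1-\omega_e/(2k_e)\ge0$. All other terms tend to $-\infty$ with $M$. So $b$ is active, and $\bd_e(M\nu_e+z_e)^\top$ is a contribution. Likewise $-\bd_e(M\nu_e-z_e)^\top$ is a contribution of the second item. The $2k_e$ items on $e$ contribute $2k_e\bd_ez_e^\top=\bd_ef_e^\top$.
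\end{proof}

\begin{cor}\label{cor:svm}
For every $G\in\Z$ we have $\ks(G)\le N_{svm}(G)\le\ks(G)+4(K-1)$. In particular, every proper target satisfies
\[
\lambda\ks(W)\ \le\ TD(W,\A_{svm})\ \le\ \lambda\ks(W)+4(K-1).
\]
\end{cor}
\begin{proof}
Apply Proposition~\ref{prop:svm} to the flow of Lemma~\ref{lem:flow}, and use $2k_e\le\omega_e^++2$. Theorem~\ref{thm:LB2} gives the lower bound, and~\eqref{eq:TDN} gives the last statement.
\end{proof}

The additive term is optimal up to the factor 4. Indeed, for $d\ge2$ the proper targets form a nonempty open cone. Theorem~\ref{thm:LB1} therefore provides proper targets that need $K-1$ items while $\lambda\ks(W)$ is arbitrarily small.

\textbf{Softmax regression} needs two more steps. First, every class receives some probability, and the resulting error must be cancelled exactly.

\begin{prop}\label{prop:log}
Given a flow for $G$, put $k_e=\lfloor\omega_e^+/(2\tau_2)\rfloor+1$. There are $M$ and vectors $z_e$ for which $k_e$ copies of each item in~\eqref{eq:pair}, over all $e\in F$, contribute exactly $G$. Consequently
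\[
N_{log}(G)\le\ks(G)/\tau_2+4(K-1).
\]
\end{prop}
\begin{proof}
To the left of its maximizer, the function $t/(1+\exp t)$ increases from $-\infty$ to $\tau_2$. For $f$ with $f^\top w_e<2k_e\tau_2$, let $t$ be the point on this branch where the function equals $f^\top w_e/(2k_e)$. Put
\[
z_e(f)=(1+\exp t)\,f/(2k_e).
\]
This is continuous in $f$, and $w_e^\top z_e(f)=t$. With this choice, the vectors $\e_y-p(x)$ of the two items in~\eqref{eq:pair} are $\pm\bd_e/(1+\exp t)+O(\exp(-cM))$ for some $c>0$. The $2k_e$ items therefore contribute
\[
\bd_ef^\top+O(M\exp(-cM)),
\]
uniformly for $f$ near $f_e$. Such $f$ are allowed because $\omega_e<2k_e\tau_2$.

Let $T\subseteq F$ be a spanning tree. Every $Y\in\Z$ can be written as $\sum_{e\in T}\bd_e\eta_e^\top$ with $\eta_e$ linear in $Y$. Put $\eta_e=0$ outside $T$. For $Y$ in a small closed ball around $0$, use the vectors $z_e(f_e+\eta_e)$. The total contribution is $G+Y+\mathrm{err}_M(Y)$, where $\mathrm{err}_M$ is continuous, takes values in $\Z$, and tends to zero uniformly. For large $M$, the map $-\mathrm{err}_M$ sends the ball to itself. By Brouwer's theorem it has a fixed point, where the total is exactly $G$.

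The last claim follows from Lemma~\ref{lem:flow} and $2k_e\le\omega_e^+/\tau_2+2$.
\end{proof}

Second, an item at which many classes compete can be worth more than an edge item. We let such items do the bulk of the work, and use edges only to repair the remainder.

\begin{cor}\label{cor:log}
For every $G\in\Z$ we have $\kl(G)\le N_{log}(G)\le\kl(G)+5K$. In particular, every proper target satisfies
\[
\lambda\kl(W)\ \le\ TD(W,\A_{log})\ \le\ \lambda\kl(W)+5K,
\]
and $\ks(W)/\tau_K\le\kl(W)\le\ks(W)/\tau_2$.
\end{cor}
\begin{proof}
Theorem~\ref{thm:LB2} gives the lower bounds. Combining it with Proposition~\ref{prop:log} for large multiples of $G$ gives $\kl(G)\le\ks(G)/\tau_2$.

Let $s=\kl(G)+1$. Call a contribution \emph{good} if its label has the highest score at its input. By Lemma~\ref{lem:path}, for $V\in\Sm$ every good $g$ has $\ip gV\ge0$, and $H(V)$ is the supremum of $\ip gV$ over good $g$.

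The set $B=\{V\in\Sm:\sum_ec_e(V)=1\}$ is compact and convex. Each nonzero element of $\Sm$ is a positive multiple of an element of $B$. For each $V\in B$, some good $g$ has $\ip{G-sg}V<0$. By compactness, finitely many $g$ suffice for all of $B$. The minimax theorem gives a convex combination $\sum_i\pi_ig_i$ of them with
\[
\Big\langle G-s\sum_i\pi_ig_i,\ V\Big\rangle\le0\qquad\text{for all }V\in\Sm .
\]
This condition involves only the projections of the $g_i$ onto $\Ln$, which has dimension at most $K-1$. By Carath\'eodory's theorem, $K$ terms suffice.

Take $\lceil s\pi_i\rceil$ copies of the $i$th item, at most $s+K$ items in all. Rounding up preserves the displayed inequality, because the $g_i$ are good. So the remainder $G'=G-\sum_i\lceil s\pi_i\rceil g_i$ has $\ks(G')=0$. By Proposition~\ref{prop:log} it costs at most $4(K-1)$ further items.
\end{proof}

\subsection{The Gap Between $TD(W,\A)$ and the Trace Bound}\label{sec:gap}

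By Corollary~\ref{cor:svm}, the binary formula is right for the SVM to leading order in $\lambda$ exactly when $\ks(W)=\|W\|^2$. Since $\Sm$ is closed under $V\mapsto W-V$, this is equivalent to
\begin{equation}\label{eq:crit}
\ip WU\ge0\qquad\text{for all }U\in\Sm .
\end{equation}
The condition holds if $P$ is indecomposable. It also holds if all $w_j$ have the same norm. Then $j$ has the highest score at $w_j$, and Lemma~\ref{lem:path} gives $\sum_jw_j^\top u_j\ge\sum_jw_j^\top u_1=0$.

To measure how badly it can fail, put
\[
\mu=\frac{\lfloor K^2/4\rfloor}K,\qquad
\gamma_r=\Big(1-\frac r{2\mu}\Big)^+,\qquad
\Phi(\gamma)=\frac12+\frac1{2\sqrt{1-\gamma^2}},\qquad
\rho_K=\Phi(\gamma_2).
\]
Note that $\gamma_r>0$ exactly when $K>2r$. For even $K\ge4$ we have $\rho_K=\frac12+K/\sqrt{32(K-2)}$. For example, $\rho_{10}=9/8$ and $\rho_{1000}\approx6.1$.

\begin{theorem}\label{thm:upper}
Let $W$ be a proper target of rank $r\ge2$. Then $\ks(W)\ge\|W\|^2$, and
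\begin{enumerate}
\item[(a)] $\ks(W)\le\rho_K\|W\|^2$;
\item[(b)] $\ks(W)\le(1+K/r)\|W\|^2$;
\item[(c)] $\ks(W)=\|W\|^2$ if $K\le2r$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim holds because $W\in\Sm$. For (a) and (b), fix $V\in\Sm$ and one of the $d$ coordinates. Let $\xi,\zeta\in\R^K$ be the corresponding columns of $W$ and $V$. It suffices to bound $\xi^\top\zeta$ by the stated multiple of $\|\xi\|^2$.

(a) Let $\rg(u)=\max_ju_j-\min_ju_j$. A vector $u\in\R^K$ with zero sum satisfies the classical inequalities of Sz.-Nagy and Popoviciu,
\begin{equation}\label{eq:range}
\rg(u)^2/2\le\|u\|^2\le\mu\,\rg(u)^2 .
\end{equation}
The first keeps only the two extreme entries. The second holds because variance is convex, and so is maximized over a cube at a vertex.

Put $\zeta'=\xi-\zeta$, $\alpha=\|\zeta\|$ and $\beta=\|\zeta'\|$. The claim is trivial if $\alpha\beta=0$. Apply Lemma~\ref{lem:path} to the coordinate vector and to its negative. It shows that $\zeta$ and $\zeta'$ have a common maximizing index and a common minimizing index. Hence
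\[
\rg(\zeta/\alpha+\zeta'/\beta)=\rg(\zeta/\alpha)+\rg(\zeta'/\beta)\ge2/\sqrt\mu .
\]
By~\eqref{eq:range}, $\|\zeta/\alpha+\zeta'/\beta\|^2\ge2/\mu$, and so $\zeta^\top\zeta'\ge-\gamma_2\alpha\beta$. Therefore
\[
\|\xi\|^2\ge\alpha^2+\beta^2-2\gamma_2\alpha\beta\ge\sqrt{1-\gamma_2^2}\,(\alpha^2-\beta^2).
\]
The last step is Cauchy--Schwarz, since the vector $(2\alpha\beta,\alpha^2-\beta^2)$ has length $\alpha^2+\beta^2$. Thus $\xi^\top\zeta=\frac12\|\xi\|^2+\frac12(\alpha^2-\beta^2)\le\rho_K\|\xi\|^2$.

(b) The graph of an $r$-dimensional polytope is $r$-connected~\cite{Balinski}. So any two classes $a,b$ are joined by $r$ internally disjoint paths. Each edge $(i,j)$ has $|\zeta_i-\zeta_j|\le|\xi_i|+|\xi_j|$. Summing along each path and averaging over the paths gives
\[
|\zeta_a-\zeta_b|\le|\xi_a|+|\xi_b|+2\|\xi\|_1/r .
\]
The intervals with center $\zeta_a$ and radius $|\xi_a|+\|\xi\|_1/r$ thus intersect pairwise, so they have a common point $m$. Then
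\[
\xi^\top\zeta=\sum_a\xi_a(\zeta_a-m)\le\|\xi\|^2+\|\xi\|_1^2/r\le(1+K/r)\|\xi\|^2 .
\]

(c) We use a theorem of Kallay~\cite{Kallay}, also proved in~\cite{PY}: \emph{an $r$-dimensional polytope with at most $2r$ vertices is either indecomposable or combinatorially a prism over an $(r-1)$-simplex.} It remains to check~\eqref{eq:crit} for a prism.

Let $a_1,\dots,a_r$ and $b_1,\dots,b_r$ be the vertices of its two simplex facets, with $[a_i,b_i]$ the other edges. Let $U\in\Sm$ have coefficient $c_i$ on $[a_i,b_i]$. The three edges of a triangle must have the same coefficient. So the rows of $U$ are $c_Aa_i+u_A$ and $c_Bb_i+u_B$, for some vectors $u_A,u_B$ and scalars $c_A,c_B\ge0$.

(Case 1) Suppose $c_A=c_B$. Then $u_A-u_B$ is a multiple of every $a_i-b_i$. If it is zero, then $U=c_AW$. Otherwise the vectors $a_i-b_i$ are parallel. They point the same way, since the $b_i$ lie on one side of the first facet. With bars denoting means,
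\[
\ip WU=c_A\sum_i\|a_i-\bar a\|^2+c_B\sum_i\|b_i-\bar b\|^2+\frac12(\bar a-\bar b)^\top\sum_ic_i(a_i-b_i)\ge0 .
\]

(Case 2) Suppose $c_A\ne c_B$. Translate the rows of $W$ and of $U$ so that $u_A=u_B=0$; inner products are now taken after centering. The identity $c_Aa_i-c_Bb_i=c_i(a_i-b_i)$ shows that the line through $a_i$ and $b_i$ contains the origin. These lines meet $P$ in disjoint edges, so the origin is outside $P$. Hence $b_i=t_ia_i$ with $t_i>0$. The $b_i$ lie on one side of the first facet, so all $1-t_i$ have the same sign. Exchanging the facets if necessary, assume $t:=\max_it_i<1$. From $c_A-c_Bt_i=c_i(1-t_i)\ge0$ we get $c_A\ge tc_B$.

Let $U_1$ have rows $(a_i;0)$ and let $U_2$ have rows $(ta_i;b_i)$. Both $W=(1-t)U_1+U_2$ and $U=(c_A-tc_B)U_1+c_BU_2$ are nonnegative combinations of them. The centered inner product of $U_1$ and $U_2$ is
\[
t\sum_i\|a_i\|^2-\frac1{2r}\Big(\sum_ia_i\Big)^\top\sum_i(t+t_i)a_i\ \ge\ t\sum_i\|a_i\|^2-\frac tr\Big(\sum_i\|a_i\|\Big)^2\ \ge\ 0 .
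\]
This proves~\eqref{eq:crit}.
\end{proof}

We next construct hard targets. A thin, slanted prism with extra vertices on its two ends shows that (a) and (c) are sharp. The example in the introduction is the case $K=202$, $r=2$, $\alpha=1.1$, $\beta=0.9$.

\begin{prop}\label{prop:prism}
Let $r\ge2$ and $K>2r$. The supremum of $\ks(W)/\|W\|^2$ over proper targets of rank $r$ is at least $\Phi(\gamma_r)>1$.
\end{prop}
\begin{proof}
Let $\Delta\subset\R^{r-1}$ be a simplex with vertices $z_1,\dots,z_r$ on the unit sphere. Let $\psi$ be the affine function with $\psi(z_1)=0$, $\psi(z_2)=1$ and $\psi(z_i)=\frac12$ for $i\ge3$. Fix $\alpha,\beta,\epsilon>0$. Take $\lceil K/2\rceil$ \emph{right} classes and $\lfloor K/2\rfloor$ \emph{left} classes, with weights of the respective forms
\[
\big(\alpha+\beta\psi(z)+\epsilon(1-\|z\|^2),\ \epsilon z\big),\qquad
\big(\beta\psi(z)-\epsilon(1-\|z\|^2),\ \epsilon z\big).
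\]
Each side uses $z=z_1,\dots,z_r$. The other right classes use distinct interior points of $\Delta$ within $\epsilon$ of $z_1$. The other left classes use distinct interior points within $\epsilon$ of $z_2$. Center the weights to get $W$. Since $1-\|z\|^2$ is strictly concave and nonnegative on $\Delta$, every class is a vertex. The hull $P$ has dimension $r$. It projects onto a translate of $\epsilon\Delta$, with fibers of length at least $\alpha$.

A functional with positive first coordinate is not maximized at a left class. One with negative first coordinate is not maximized at a right class. So an edge between the two sides is exposed by a functional with first coordinate zero, and it must be the fiber over some $z_i$. Its edge vector is $(\alpha,0)$. Assign $(\alpha,0)$ to the right classes and $0$ to the left classes, and center. The resulting matrix $V$ lies in $\Sm$.

Let $s$ be the centered indicator of the right classes. Let $s'$ be the centered vector of the limiting values of $\psi$ as $\epsilon\to0$. In the limit, $W$ and $V$ have first columns $\alpha s+\beta s'$ and $\alpha s$, and their other columns vanish. The limiting values of $\psi$ sum to $\lfloor K/2\rfloor$. Their sum over the right classes is $r/2$, and exactly $2(r-2)$ of them equal $\frac12$. Therefore
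\[
\|s\|^2=\mu,\qquad\|s'\|^2=\mu-\frac r2+1\le\mu,\qquad s^\top s'=\frac r2-\mu .
\]
The cosine between $s$ and $s'$ is thus $-\gamma$ for some $\gamma\in[\gamma_r,1)$. Choose $\varphi\in(0,\pi/4)$ with $\sin2\varphi=\gamma$, and set $\alpha\|s\|=\cos\varphi$ and $\beta\|s'\|=\sin\varphi$. Then
\[
\frac{\ip WV}{\|W\|^2}\ \longrightarrow\ \frac12+\frac{\cos2\varphi}{2(1-\gamma\sin2\varphi)}=\Phi(\gamma)\ge\Phi(\gamma_r).\qedhere
\]
\end{proof}

A tube that zigzags shows that (b) has the right order when the rank is large.

\begin{prop}\label{prop:tube}
Let $K=Lr$ for integers $L\ge2$ and $r\ge L^4$. Some proper target of rank $r$ has $\ks(W)\ge c\,L\,\|W\|^2$, where $c>0$ is an absolute constant.
\end{prop}
\begin{proof}
Let $u$ be the first unit vector of $\R^{r-1}$. Choose a simplex with vertices $z_1,\dots,z_r$ whose first coordinates are $1,-1,0,\dots,0$ and whose interior contains $\pm u/2$. Its support function satisfies $h(n)>|n_1|/2$ for $n\ne0$. For $1\le l\le L$ and $1\le i\le r$ put
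\[
a_l=3(L^2+1-l^2),\qquad b_l=(l\bmod2)+l/L,\qquad w_{l,i}=(a_lz_i+b_lu,\ l).
\]
The maximum of a functional $(n,\eta)$ over layer $l$ is $a_lh(n)+b_ln_1+\eta l$. For $n\ne0$, its second difference in $l$ is at most $-6h(n)+2|n_1|<0$. So the best layers are one layer or two consecutive layers, and a suitable $\eta$ singles out any layer. It follows that every class is a vertex. Moreover, each edge either lies in a layer or joins $w_{l,i}$ to $w_{l+1,i}$.

Define sequences $a',b',y'$ with $a'_L=b'_1=y'_1=0$ as follows. From $l$ to $l+1$, they copy the increments of $a_l$, $b_l$ and $l$ when $l$ is even, and stay constant when $l$ is odd. Then $0\le a'_l\le a_l$ and $b'_l=l/2+O(1)$. The rows $v_{l,i}=(a'_lz_i+b'_lu,\ y'_l)$ have coefficient $a'_l/a_l$ within layer $l$, and coefficient $0$ or $1$ between layers. After centering, $V\in\Sm$.

Multiply all coordinates of $W$ and $V$ except the first by $\epsilon>0$. This preserves properness, rank and $V\in\Sm$. As $\epsilon\to0$, with $l$ uniform on $\{1,\dots,L\}$,
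\begin{align*}
\|W\|^2&\to K\,\mathrm{Var}(b_l)+2\sum_la_l^2\ \le\ K+18L^5\ \le\ 19K,\\
\ip WV&\to K\,\mathrm{Cov}(b_l,b'_l)+2\sum_la_la'_l\ \ge\ K\big(L/24-O(1)\big).
\end{align*}
Here we used $0\le b_l\le2$, $\mathrm{Var}(l)=(L^2-1)/12$ and $\mathrm{Cov}(l\bmod2,\,l)=O(1)$. This proves the claim for large $L$. For bounded $L$, use $\ks(W)\ge\|W\|^2$.
\end{proof}

\begin{cor}\label{cor:gap}
For $2\le r<K$, let $R(K,r)$ be the supremum of
\[
\lim_{\lambda\to\infty}\frac{TD(W,\A_{svm})}{\lambda\|W\|^2}
\]
over proper targets with $K$ classes and rank $r$. Then:
\begin{enumerate}
\item[(i)] $R(K,r)=1$ if and only if $K\le2r$.
\item[(ii)] $\max_rR(K,r)=R(K,2)=\rho_K$.
\item[(iii)] $\Omega(\sqrt{K/r})\le R(K,r)\le1+K/r$. If $r$ divides $K$ and $r\ge K^{4/5}$, then $R(K,r)=\Theta(K/r)$.
\end{enumerate}
\end{cor}
\begin{proof}
The limit is $\ks(W)/\|W\|^2$ by Corollary~\ref{cor:svm}. Apply Theorem~\ref{thm:upper} and Propositions~\ref{prop:prism} and~\ref{prop:tube}. For (iii), note that $1-\gamma_r^2\le r/\mu$.
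\end{proof}

\begin{cor}\label{cor:loggap}
For $K\ge3$, the supremum of
\[
\lim_{\lambda\to\infty}\frac{TD(W,\A_{log})}{\lambda\|W\|^2/\tau_K}
\]
over proper targets with $K$ classes is at least $\rho_K$, and it is $\Theta(\sqrt K)$.
\end{cor}
\begin{proof}
By Corollary~\ref{cor:log}, the limit is $\tau_K\kl(W)/\|W\|^2$. So the supremum lies between $\rho_K$ and $\rho_K\tau_K/\tau_2$. Since $\tau_K\sim\log K$, it remains to prove $\kl(W)=O(\sqrt K/\log K)\,\|W\|^2$ for large $K$.

Let $\xi\ne0$ and $\zeta$ be corresponding columns of $W$ and of $V\in\Sm$. Put $\hat\xi=\xi/\|\xi\|$ and $t=\frac12\log K$. Let $p^\pm$ be the probability vectors at the two inputs equal to $\pm t/\|\xi\|$ times the coordinate vector. Using both inputs in the definition of $H$ gives
\[
\frac{2\|\xi\|}tH(V)\ \ge\ \sum_j\big[p_j^+(\max\zeta-\zeta_j)+p_j^-(\zeta_j-\min\zeta)\big]\ \ge\ \rg(\zeta)\sum_j\min(p_j^+,p_j^-).
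\]
We have $\|\hat\xi\|_1\le\sqrt K$ and $\sum_j|\hat\xi_j|^k\le1$ for $k\ge2$. So the last sum is at least
\[
\frac{\sum_j\exp(-t|\hat\xi_j|)}{\sum_j\exp(t|\hat\xi_j|)}\ \ge\ \frac{K-t\sqrt K}{K+t\sqrt K+\exp t}\ \ge\ \frac12
\]
for large $K$. By~\eqref{eq:range},
\[
\xi^\top\zeta\le\tfrac12\sqrt K\,\|\xi\|\,\rg(\zeta)\le\frac{4\sqrt K}{\log K}\,H(V)\,\|\xi\|^2 .
\]
Sum over the columns.
\end{proof}

When $d\ge3$, the proper targets that violate~\eqref{eq:crit} form a null set. Almost every proper target then has only triangular two-dimensional faces, and such a polytope is indecomposable~\cite{Shephard}. For these targets, Corollary~\ref{cor:svm} confirms the binary formula up to $4(K-1)$, however large $K$ is compared with $d$.

\subsection{Improper Targets and Inhomogeneous Learners}\label{sec:improper}

Without our assumptions we prove only lower bounds. Once some classes are never predicted, the binary formula fails even for random targets.

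\begin{prop}
Fix $d\ge2$, and obtain $W$ by centering $K$ independent standard Gaussian rows. There is $c_d>0$ such that, with probability tending to one as $K\to\infty$,
\[
TD(W,\A_{svm})\ge c_d\sqrt{\log K}\,\lambda\|W\|^2\qquad\text{for all }\lambda>0 .
\]
\end{prop}
\begin{proof}
Put $s=\sqrt{\log K}$. Fix finitely many unit vectors $u$ such that every unit vector has inner product at least $0.9$ with one of them. A Gaussian row falls within distance $1$ of $1.3su$ with probability $K^{-0.845+o(1)}$. With high probability, each of these balls contains two rows and the mean row is $o(1)$. Then at every $x\ne0$, the two highest scores exceed $s\|x\|$.

Let $v_j=\max(1,s/\|w_j\|)\,w_j$. Consider an item with $x\ne0$ and an active class $j\ne y$. By~\eqref{eq:active}, $w_j^\top x>s\|x\|$, so $v_j=w_j$. If $v_y=w_y$, then $(v_y-v_j)^\top x\le1$. Otherwise $\|v_y\|=s$, and $(v_y-v_j)^\top x<0$. So every contribution $g$ has $\ip gV\le1$, and
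\[
TD\ge\lambda\ip WV\ge\lambda s\sum_j\|w_j\| .
\]
Finally, $\sum_j\|w_j\|/\|W\|^2$ converges in probability to a positive constant.
\end{proof}

In the binary case, an unregularized offset changes the teaching dimension by at most one~\cite{LZ}. With four classes its effect is unbounded.

\begin{prop}
Let $d=1$, and let the SVM use the scores $\Theta x+b$ with $b$ unregularized. For $\epsilon>0$, the target $W=(-3,-1,1,3)^\top$, $b=(0,\epsilon,\epsilon,0)^\top$ predicts every class somewhere. Teaching it takes at least $16\lambda/\epsilon$ items, although $\lambda\|W\|^2=20\lambda$. The homogeneous SVM cannot be taught $W$ at all.
\end{prop}
\begin{proof}
The four classes win on the four intervals cut out by $-\epsilon/2$, $0$ and $\epsilon/2$. Optimality in $\Theta$ still requires $\lambda W=\sum_i(\e_{y_i}-q_i)x_i$. An active class $j\ne y$ still has the best score among the classes other than $y$.

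Let $V=(0,0,1,1)^\top$, and suppose that $(v_y-v_j)x>0$ for an active $j$. By symmetry assume $x>0$, so that $y\in\{3,4\}$ and $j\in\{1,2\}$. Class 3 beats class 2, which beats class 1. Hence $y=3$ and $j=2$. Class 2 must also score at least as much as class 4, so $x\le\epsilon/4$. Thus $4\lambda=\ip{\lambda W}V\le n\epsilon/4$. With $\epsilon=0$, the same argument applies to the homogeneous learner and gives a contradiction.
\end{proof}

\section{Teaching a Multiclass Decision Boundary}

As in~\cite{LZ}, the teacher may be content with any positive multiple of $W$, since all of them classify alike. Write $TD(\{tW\},\A)=\min_{t>0}TD(tW,\A)$. Under this goal the summands no longer matter.

\begin{cor}
For either learner, every proper target has $TD(\{tW\},\A)\le2(K-1)$. For $d\ge2$, almost every target has $TD(\{tW\},\A)\ge K-1$.
\end{cor}
\begin{proof}
For the target $tW$, take the flow for $\lambda tW$ on a spanning tree. Its loads are $O(t^2)$. For small $t$, all $k_e$ in Propositions~\ref{prop:svm} and~\ref{prop:log} equal $1$. The lower bound is Theorem~\ref{thm:LB1}.
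\end{proof}

\section{Related Work}

Teaching dimension originates in~\cite{GK,SM}. Liu and Zhu~\cite{LZ} carried it over to regularized linear learners with a scalar score. The reduction to an optimality condition, the trace argument and the symmetric pairs of items are due to them. Later work treats kernel perceptrons~\cite{Kumar} and regularized kernel learners~\cite{Qian}, again with a scalar score.

The closest multiclass results concern data poisoning. Lu, Kamath and Yu~\cite{LKY} express the reachability of a target as membership in a convex hull of gradients. They evaluate this condition for scalar scores. For softmax regression they derive the trace condition as a necessary one. Corollary~\ref{cor:loggap} shows that the resulting bound can miss a polynomial factor in $K$. Suya \textit{et al.}~\cite{Suya} give a general lower bound that compares the target with an arbitrary second model. So the idea of testing other directions is not new. Our contribution is to identify the directions that matter and to match them with training sets. Koh, Steinhardt and Liang~\cite{KSL} use Carath\'eodory arguments to bound the number of \emph{distinct} poisoning points, whereas we count repetitions.

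Our bounds also apply to poisoning with unrestricted inputs. Suppose the training set already contains clean items with total loss $J$. The least number of added items that makes a proper $W$ optimal in~\eqref{eq:main} is the minimum of $N(G)$ over $G\in\lambda W+\partial J(W)$. Corollaries~\ref{cor:svm} and~\ref{cor:log} determine this budget up to $O(K)$.

The description of summands by edge lengths goes back to Shephard and McMullen~\cite{Shephard,McMullen}. In rigidity theory, the elements of $\Ln$ are called parallel redrawings. Jiahua Liu and Benchong Li~\cite{LL} recently computed the Natarajan dimension of multiclass linear predictors. Their lower bound also uses inputs that expose edges of the weight polytope, together with the rigidity of triangles. It concerns shattering and involves no training objective. Grivas, Bogoychev and Lopez~\cite{Grivas} study classes that a low-rank softmax layer never predicts, and find them rare in trained models. This is some support for the assumption that the target is proper.

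\section{Conclusion}

With two classes, the cost of teaching a linear classifier depends on a norm. With more classes, it depends on how the weight polytope splits into a Minkowski sum. For the SVM and proper targets, the norm gives the cost up to $O(K)$ as long as the number of classes is at most twice the rank. Beyond that point it can be too small, by a factor whose supremum is exactly $\rho_K$.

Several questions remain open. We do not know the order of $R(K,r)$ at intermediate ranks, the best constants in the additive terms, or the leading constant in Corollary~\ref{cor:loggap}. A matching geometric formula for improper targets and for learners with offsets is also missing.

\end{document}
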